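# Volume Growth Governs the Cost of Escaping Saddle Points on Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many stochastic gradients are needed to find an $\epsilon$-second-order critical point on a *given* Riemannian manifold. We show that the optimal exponent depends on the volume growth of the manifold. On every manifold of bounded geometry and exponential growth, including the hyperbolic plane and the positive definite matrices, the complexity is $\widetilde\Theta(\epsilon^{-3})$. Under at most cubic growth, in dimension at most seven, it is $\widetilde\Theta(\epsilon^{-2})$. For normal covers of closed manifolds of dimension at most seven, the exponent is $2$ if and only if the deck group is virtually $\mathbb Z^k$ with $k\le3$. In every dimension $d\ge 2$, the exponent on such a cover is $3$ unless the deck group is virtually nilpotent. On the Heisenberg group it lies strictly between $2$ and $3$. The lower bounds hold for all randomized algorithms, even with unlimited reuse of samples.

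## 1 Introduction

Let $\mathcal M$ be a Riemannian manifold and consider the online problem
$$\min_{x\in\mathcal M}F(x):=\mathbb E_\omega[f(x;\omega)],\tag{1}$$
where the sample losses are smooth and non-convex. A small gradient does not rule out a saddle, so the usual target is an $\epsilon$-second-order critical point. At such a point the gradient is $\mathcal O(\epsilon)$ and the Hessian is at least $-\mathcal O(\sqrt\epsilon)$.

Han and Gao (2020) reach this target with $\widetilde{\mathcal O}(\epsilon^{-7/2})$ stochastic gradients by running a Euclidean method in tangent spaces. Their benchmark is $\epsilon^{-3}$, the optimal Euclidean rate. That benchmark comes from lower bounds whose dimension grows with $1/\epsilon$ (Arjevani et al., 2019). It says nothing about a given space, such as the rigid motions or the hyperbolic plane. This leaves two questions open. What is the optimal rate on a given manifold, and does the geometry affect it?

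All manifolds look alike in a single tangent space, which suggests that geometry should only affect constants. We show that it changes the exponent. Our contributions are as follows.

- **Exponential growth.** We prove an $\Omega(\epsilon^{-3})$ lower bound on every manifold of bounded geometry and exponential volume growth, already in dimension two. It is tight up to logarithms. On hyperbolic spaces and positive definite matrices it holds even for first-order critical points.
- **Covers of closed manifolds.** A polynomial improvement over $\epsilon^{-3}$ forces the deck group to be virtually nilpotent. In dimension at most seven we determine exactly when the exponent is $2$.
- **Slow growth.** We give a method that uses $\widetilde{\mathcal O}(\epsilon^{-2})$ gradients under cubic growth, and a variant that uses $\widetilde{\mathcal O}(\epsilon^{-26/9})$ under quartic growth.

**Table 1.** Stochastic gradient complexity on a fixed manifold of bounded geometry and dimension $d$.

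| Manifold | Lower bound | Upper bound |
|---|---|---|
| Any (Han and Gao, 2020) | — | $\widetilde{\mathcal O}(\epsilon^{-7/2})$ |
| Any (this work) | $\Omega(\epsilon^{-2})$ | $\widetilde{\mathcal O}(\epsilon^{-3})$ |
| At most cubic growth, $d\le7$ | $\Omega(\epsilon^{-2})$ | $\widetilde{\mathcal O}(\epsilon^{-2})$ |
| Cover of growth degree four, $d\le 7$ | $\epsilon^{-23/11+o(1)}$ | $\widetilde{\mathcal O}(\epsilon^{-26/9})$ |
| Cover, deck group not virtually nilpotent | $\epsilon^{-3+o(1)}$ | $\widetilde{\mathcal O}(\epsilon^{-3})$ |
| Exponential growth | $\Omega(\epsilon^{-3})$ | $\widetilde{\mathcal O}(\epsilon^{-3})$ |

## 2 Other related work

Tangent space steps for escaping saddles are due to Criscitiello and Boumal (2019). Riemannian SPIDER finds first-order points with $\mathcal O(\epsilon^{-3})$ gradients, independently of curvature (Zhang et al., 2018; P. Zhou et al., 2018). In Euclidean spaces of growing dimension, the complexity of $\epsilon$-second-order points is $\widetilde\Theta(\epsilon^{-3})$ (Arjevani et al., 2020; Chen et al., 2026). Like Chen et al., we handle sample reuse by representing each sample as a table of random coefficients.

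Curvature is known to matter for geodesically *convex* problems. Hamilton and Moitra (2021) used exponential growth and a noisy oracle to rule out acceleration in the hyperbolic plane. Criscitiello and Boumal (2021, 2023) and Criscitiello (2026) treat exact oracles. The idea of converting volume into information comes from Hamilton and Moitra. Here the noise must come from smooth, reusable losses, and the curvature need not have a sign.

Vavasis (1993) began the study of stationary points in fixed Euclidean dimension with exact oracles. Our trapping scheme adapts those of Bubeck and Mikulincer (2020) and Hollender and Zampetakis (2023). We also use the random warm start of Aldous (1983) and multilevel estimation (Giles, 2008; D. Zhou et al., 2018). Hidden paths are a standard source of lower bounds (Vavasis, 1993; Aaronson, 2006). The chain in Lemma 15 is related to the platforms and channels with which H. Zhou et al. (2026) prove that gradient descent is optimal on $\mathbb R^d$ for $d\ge7$.

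## 3 Preliminaries

Throughout, $\mathcal M$ is complete and connected, with dimension $d\ge2$. It has *bounded geometry*: the injectivity radius is positive, and the curvature tensor and each of its covariant derivatives are bounded. All compact manifolds, their covers, and all homogeneous spaces qualify.

**Notation.** We write $|xy|$ for distance, $B(x,R)$ for a closed ball, and $\hat F_x=F\circ\mathrm{Exp}_x$ for the pullback. All bounds concern $\epsilon\to0$. Constants may depend on $\mathcal M$, the starting point $x_0$, and the parameters below. A tilde hides powers of $\log(1/\epsilon)$.

We say that $\mathcal M$ has *exponential growth* if $\liminf_{R\to\infty}R^{-1}\log\operatorname{vol}B(x_0,R)>0$. It has *growth of degree at most $\nu$* if, for $1\le t\le R$, every ball of radius $R$ is covered by $\mathcal O((R/t)^\nu)$ balls of radius $t$.

A *cover* means a normal Riemannian cover of a closed manifold. It is quasi-isometric to its deck group $\Gamma$. A group has a property *virtually* if a subgroup of finite index has it. Let $\mathcal V(t)$ count the elements of $\Gamma$ of length at most $t$. We use two classical results.

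- If $\Gamma$ is not virtually nilpotent, then $\mathcal V(t)/t^\nu\to\infty$ for every $\nu$ (Gromov, 1981; van den Dries and Wilkie, 1984).
- If $\Gamma$ is virtually nilpotent, then $\mathcal V(t)=\Theta(t^\nu)$ for an integer $\nu$, its *degree*. We have $\nu\le3$ exactly when $\Gamma$ is virtually $\mathbb Z^k$ with $k\le 3$ (Bass, 1972).

In the second case the cover has growth of degree at most $\nu$.

### 3.1 Assumptions

Fix positive numbers $\Delta,L,D,\sigma$.

**Assumption 1 (Bounded gap).** $F(x_0)-\inf F\le\Delta$.

**Assumption 2 (Smooth pullbacks).** For all $x$ and $\omega$, the pullback $\hat f_x(\cdot;\omega)$ is $C^3$, with second and third derivatives bounded by $L$ on the tangent ball of radius $D$.

**Assumption 3 (Bounded noise).** $\|\operatorname{grad}f(x;\omega)-\operatorname{grad}F(x)\|\le\sigma$ for all $x$ and $\omega$.

These are the online assumptions of Han and Gao for the exponential map, except that their Lipschitz bounds are only relative to the origin. Our lower bounds therefore apply to their class as well.

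**Definition.** A point $x$ is *$\epsilon$-second-order critical* if
$$\|\operatorname{grad}F(x)\|\le\epsilon\quad\text{and}\quad\lambda_{\min}(\operatorname{Hess}F(x))\ge-\sqrt\epsilon.$$
A query $(x,i)$ returns $\operatorname{grad}f(x;\omega_i)$, where $\omega_1,\omega_2,\dots$ are independent samples. We let $Q_{\mathcal M}(\epsilon)$ be the least number of queries with which a randomized algorithm finds such a point with probability at least $2/3$ on every instance. The algorithm knows $\mathcal M$, and only queries are counted.

## 4 Algorithm

For the algorithms, rescale the metric so that $D$ and the injectivity radius exceed $10\sqrt d$, and each $\mathrm{Exp}_x$ is $2$-bi-Lipschitz on the ball of that radius. Assume also $L\ge1$. This only changes constants. Set
$$\lambda=\sqrt\epsilon/16,\qquad r=\lambda/(2L),\qquad\gamma_0=\lambda r/12=\Theta(\epsilon).$$

**Increments.** For $j\ge0$, fix a maximal $2^j$-separated set $N_j\subset\mathcal M$. For $c\in N_0$, identify $T_c\mathcal M$ with $\mathbb R^d$ and consider the dyadic cubes $K\subset[-1,1]^d$ of side $t\le1$. Let $P_K$ be the quadratic that interpolates $\hat F_c$ at a fixed unisolvent set of nodes, scaled to $K$.

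The *increment* of $K$ is $P_K-P_{K'}$, where $K'$ is the parent cube. When $t=1$, it is $P_K-F(c)$. Each point $x$ is assigned a nearest $c\in N_0$ and a nested chain of cubes containing $\mathrm{Exp}_c^{-1}x$. The increments along the chain down to $K$ sum to $P_K-F(c)$.

**Algorithm 1: $\mathsf{Descend}(x,\ell)$.** Repeat the following $\lceil\ell/r\rceil$ times, then return $x$.

1. Estimate the increments along the chain of $x$, down to side $\Theta(\sqrt\epsilon/\log(1/\epsilon))$. Use accuracy $\epsilon t/\log^2(1/\epsilon)$ at side $t$, and reuse stored estimates.
2. From their sum, compute estimates $g$ and $H$ of the gradient and Hessian at $x$.
3. Let $\xi$ minimize $\langle g,\xi\rangle+\frac12\langle(H+\lambda I)\xi,\xi\rangle$ over $\|\xi\|\le r$. Set $x\leftarrow\mathrm{Exp}_x\xi$.
4. If $\|\xi\|<r$, stop the entire computation and output $x$.

**Jumps.** A *potential* is a function $E(y)=F(y)+\gamma|\bar xy|$ with a fixed anchor $\bar x$ and $\gamma\le2\gamma_0$. Suppose $E(y)-E(x)$ is known to within $\alpha$ for all $y$ in a set $X$. Choose $y$ whose estimate is within $\alpha$ of the infimum of the estimates. Put $x'=y$ if that estimate is at most $-\alpha$, and $x'=x$ otherwise or if $X$ is empty. We call this a *jump to $X$*. It guarantees
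$$E(x')\le\min\{E(x),\ \inf\nolimits_XE+3\alpha\}.\tag{2}$$
We jump to *shells* $X(c,\varrho)=\{y:\varrho<|cy|\le\varrho+r\}$. No step of Algorithm 1 can skip over a shell.

**Algorithm 2: $\mathsf{Trap}(x,U,R)$,** where $x\in U$ and $\operatorname{diam}U\le R$. Set $\gamma=\gamma_0$ and $J=\lceil\log_2(R/r)\rceil+2$. Repeat $J$ times:

1. Cover $U$ by $\mathcal O(1)$ balls $B(c_i,R/16)$. Choose $\varrho_i\in[R/8,R/4]$ by Lemma 11, and let $X=U\cap\bigcup_iX(c_i,\varrho_i)$.
2. With anchor $x$ and accuracy $\alpha=\frac{\gamma_0}3(1+\frac R{32J})$, jump to $X$. Call the result $x'$.
3. Set $x\leftarrow\mathsf{Descend}(x',1)$.
4. Choose $i$ with $|xc_i|\le R/16$. Set $U\leftarrow U\cap B(c_i,\varrho_i)$, $R\leftarrow R/2$ and $\gamma\leftarrow\gamma+\gamma_0/J$.

## 5 Main results

The first theorem fixes the range of possible exponents.

**Theorem 1 (All manifolds).** $Q_{\mathcal M}(\epsilon)=\Omega(\epsilon^{-2})$ and $Q_{\mathcal M}(\epsilon)=\widetilde{\mathcal O}(\epsilon^{-3})$.

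**Theorem 2 (Exponential growth).** *If $\mathcal M$ has exponential growth, then*
$$Q_{\mathcal M}(\epsilon)=\Omega(\epsilon^{-3}).$$
*If $\mathcal M$ is a Hadamard manifold with a totally geodesic hyperbolic plane through $x_0$, the same bound holds for finding any point with $\|\operatorname{grad}F\|\le\epsilon$.*

The second statement covers all symmetric spaces of non-compact type, and positive definite matrices of size at least two with the affine-invariant metric. On each of these spaces, the $\epsilon$-dependence of Riemannian SPIDER is therefore optimal.

**Theorem 3 (Slow growth).** *Let $d\le7$.*

*(a) If $\mathcal M$ has growth of degree at most $3$, then $Q_{\mathcal M}(\epsilon)=\widetilde{\mathcal O}(\epsilon^{-2})$.*

*(b) If $\mathcal M$ has growth of degree at most $4$, then $Q_{\mathcal M}(\epsilon)=\widetilde{\mathcal O}(\epsilon^{-26/9})$.*

Part (a) includes the rigid motions $SO(3)\times\mathbb R^3$. By Bishop–Gromov comparison, it also includes non-negative Ricci curvature in dimension at most three.

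**Theorem 4 (Covers).** *Let $\mathcal M$ be a cover with deck group $\Gamma$.*

*(a) If $\Gamma$ is not virtually nilpotent, then $Q_{\mathcal M}(\epsilon)=\epsilon^{-3+o(1)}$.*

*(b) If $\Gamma$ is virtually nilpotent of degree $\nu\ge4$, then*
$$Q_{\mathcal M}(\epsilon)\ge\epsilon^{-2-a_\nu+o(1)},\qquad a_\nu=\frac{(\nu-2)(\nu-3)}{\nu^2+3\nu-6}\ge\max\Big\{\frac1{11},\,1-\frac8\nu\Big\}.$$

Theorems 1, 3 and 4 together give the following.

**Corollary 5.** *A cover of dimension at most seven has $Q_{\mathcal M}(\epsilon)=\epsilon^{-2+o(1)}$ if and only if its deck group is virtually $\mathbb Z^k$ with $k\le3$.*

Every finitely generated group is the deck group of a cover of a closed surface, so all these cases already occur in dimension two. In dimension three, Thurston's eight geometries fall into three classes:

- The exponent is $2$ on $S^3$, $S^2\times\mathbb R$ and $\mathbb R^3$.
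- It is between $23/11$ and $26/9$ on the Heisenberg group Nil.
- It is $3$ on $\mathbb H^3$, $\mathbb H^2\times\mathbb R$, $\widetilde{SL_2}$ and Sol.

## 6 High-level proof ideas

### 6.1 Upper bounds

Increments on small cubes have little noise. As a result, descending a unit distance costs $\widetilde{\mathcal O}(\epsilon^{-2})$ queries and lowers $F$ by $\Omega(\epsilon)$. This gives the rate $\epsilon^{-3}$.

To do better, we avoid following the path. A region of diameter $R\geq 1$ that confines the descent can be halved once $F$ is known on a few spheres to accuracy about $\epsilon R$. Under growth of degree $\nu$, a typical sphere has area $R^{\nu-1}$. Halving then costs $R^{\nu-1}/(\epsilon R)^2$, which is at most $\epsilon^{-2}$ when $\nu\le3$.

### 6.2 Lower bounds

**From graphs to manifolds.** We draw a graph in $\mathcal M$ and build a function that is flat near the graph and has only strict saddles elsewhere. A height function on the vertices then tilts the flat part. Second-order critical points occur only near local minima of the heights. Each coefficient of the tilt is the mean of a random sign, so a query amounts to a few coin tosses.

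**Exponential growth.** The graph contains a tree of depth $\Theta(1/\epsilon)$ with $e^{\Omega(1/\epsilon)}$ vertices. We tilt it towards a random vertex. Locating that vertex takes $\Omega(1/\epsilon)$ bits, while a toss typically yields $\mathcal O(\epsilon^2)$ bits. A lucky query deep in the tree yields more, and we charge the excess to the depth that it uncovers.

**Covers.** We hide a chain of wide rooms joined by thin paths. The floor of each room slopes gently towards its exit. If the group grows fast enough, neither the exit nor a later room can be found by guessing. The algorithm must then measure the slope in every room.

## 7 Conclusion

The optimal stochastic gradient complexity of second-order points depends on the large-scale geometry of the manifold. The exponent is $3$ under exponential growth and on all covers without polynomial growth. It is $2$ under cubic growth in dimension at most seven, and intermediate behaviour occurs.

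We have not determined the exact exponent for polynomial growth of degree $\nu\ge4$, nor for slow growth in dimension above seven. Our upper bounds count queries only, and their constants can be exponential in $d$. They do not replace dimension-free methods in high dimension.

## Appendix A. Useful concentration and information bounds

A *coin of mean $\mu$* is a $\pm1$ random variable with expectation $\mu$. The following facts are standard.

**Lemma 6.**

1. *(Hoeffding) If $\xi$ is centred and $|\xi|\le b$, then $\mathbb Ee^{k\xi}\le e^{k^2b^2/2}$. A sum of $n$ independent such terms is $\mathcal O(b\sqrt{n\log(1/\epsilon)})$ except with probability $\epsilon^{10}$.*
2. *For coins with means $\mu,\mu'\in[-\frac12,\frac12]$, the KL divergence is at most $\frac43(\mu-\mu')^2$, and the likelihood ratio is within $2|\mu-\mu'|$ of $1$. Expected divergences add along adaptive experiments. Total variation is at most $\sqrt{\mathrm{KL}/2}$.*
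3. *(Fano) Let $z$ be uniform on $n$ values, and let an observation have law $\mathsf P_z$. Suppose it determines a list of size $C$ that contains $z$ with probability at least $2/3$. Then every law $\mathsf P_*$ satisfies*
$$\mathbb E_z\mathrm{KL}(\mathsf P_z\|\mathsf P_*)\ge\tfrac23\log(n/C)-\log2.$$

## Appendix B. Regular graphs and functions on the manifold

In Appendices B and D we work in $\mathcal M_s$, which is $\mathcal M$ with distances divided by a small constant $s$. As $s\to0$, the metric in normal coordinates on balls of radius $20$ converges smoothly to the Euclidean metric, uniformly in the centre. In Appendix B, $o(1)$ refers to this limit, and $\nabla$ is the Riemannian gradient.

A graph in $\mathcal M_s$ without isolated vertices is *$\theta$-separated* if:

- its vertices are $1$-separated, and its edges are minimizing geodesics of length at most $3$;
- edges with no common endpoint are at distance at least $\theta$;
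- edges with a common endpoint meet at angle at least $\theta$.

Such a graph has bounded degree.

**Lemma 7 (Net graph).** *There is $\theta\in(0,\frac12]$ such that, for all small $s$, every maximal $1$-separated set $V\subset\mathcal M_s$ is the vertex set of a $\theta$-separated graph $G$ whose graph distance satisfies $|vv'|_G=\mathcal O(|vv'|)$. Isometries that preserve $V$ preserve $G$.*

*Proof.* We use a variant of the Gabriel graph. Join $v$ and $v'$ if $|vv'|\le3$ and no $y\in V$ has $\max\{|vy|,|v'y|\}\le0.99|vv'|$. An unjoined pair at distance at most $3$ can be replaced by two shorter pairs. Since $3\cdot0.99^{110}<1$, it is connected by at most $2^{110}$ edges. Following a geodesic through nearby net points gives the distance bound.

Suppose no $\theta$ works. Take violating pairs of edges with $s,\theta\to0$ and pass to a limit. We obtain Euclidean segments $[v,v']$ and $[y,y']$ that either overlap from a common endpoint, or have four distinct endpoints and intersect.

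In both cases, one segment has an unshared endpoint in the closed ball whose diameter is the other segment. This is clear for an overlap. If it failed for a crossing, the affine function
$$x\mapsto\langle x-v,x-v'\rangle-\langle x-y,x-y'\rangle$$
would be positive on one segment and negative on the other, which is impossible.

So we may assume $|vy|^2+|v'y|^2\le|vv'|^2$. Both terms on the left are at least $1\ge|vv'|^2/9$. Both distances are therefore at most $\sqrt{8/9}\,|vv'|<0.99|vv'|$. This contradicts the edge rule. ∎

A vertex $v$ is an *$\eta$-local minimum* of $a:V\to\mathbb R$ if no neighbour has height at most $a(v)-\eta$.

**Lemma 8 (From heights to functions).** *Fix $\theta\le\frac12$ and then a small $s$. There is $c_0>0$ such that, for every $\theta$-separated graph $G$ and every $\eta\le c_0$, there are functions $\Psi\ge0$, $\phi_v\ge0$ (one per vertex) and $\psi_j$ (four per edge) with the following properties. All bounds are independent of $G$ and $\eta$.*

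1. *$\Psi$ vanishes on $V$ and has bounded derivatives of orders one to three. Each $\phi_v$ and $\psi_j$ is bounded in $C^3$ and supported within distance $4$ of its vertex or edge. If $V$ is maximal $1$-separated, then $\sum_v\phi_v$ is constant.*
2. *Each $a:V\to\mathbb R$ determines numbers $\mu_j(a)$. For $j$ belonging to the edge $vv'$, the number $\mu_j(a)$ depends only on the heights of $v$, $v'$ and their neighbours, and $|\mu_j(a)|\le\eta+|a(v)-a(v')|$.*
3. *Call $a$ admissible if its differences along edges, and the gradient and Hessian of $\sum_va(v)\phi_v$, are bounded by $c_0$. For admissible $a$, put*
$$\Phi_a=\Psi+\sum_va(v)\phi_v+\sum_j\mu_j(a)\psi_j.$$
*At every point farther than $4$ from all $\eta$-local minima of $a$,*
$$\|\nabla\Phi_a\|\ge c_0\eta\quad\text{or}\quad\lambda_{\min}(\operatorname{Hess}\Phi_a)\le-c_0\sqrt\eta.$$

*Proof.* Let $u(x)=\operatorname{dist}(x,G)$ and $w=\theta/1000$. Below, $c>0$ denotes constants independent of $s$.

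**Step 1: a softened distance.** Let $b\le w/10$ be a small constant and let $\Lambda=12d/w$. Let $k(x,y)\ge0$ be a smooth function of $|xy|^2$, supported on $|xy|<b$, with Euclidean integral one. Put
$$P(x)=\int k(x,y)e^{-\Lambda u(y)}dy,\qquad\tilde u=-\Lambda^{-1}\log P.$$
Since $u$ is $1$-Lipschitz, $|\tilde u-u|\le w/5$, and the derivatives of $\tilde u$ of each positive order are bounded.

Up to $o(1)$, an $x$-derivative of $k$ equals minus the corresponding $y$-derivative. Extend a unit vector $W$ at $x$ as a constant field in normal coordinates. Integration by parts gives
$$\langle\nabla\tilde u(x),W\rangle=\int\langle\nabla u,W\rangle\,d\pi_x+o(1),\tag{3}$$
where $\pi_x$ is the probability measure proportional to $k(x,\cdot)e^{-\Lambda u}$.

On $\{u\ge w/2\}$ we have $\|\nabla u\|=1$ almost everywhere. Laplacian comparison gives $\operatorname{tr}\operatorname{Hess}u\le3d/w$ there, in the sense of distributions. Hence $\operatorname{tr}\operatorname{Hess}e^{-\Lambda u}\ge\frac34\Lambda^2e^{-\Lambda u}$. The Laplacians of $k$ in $x$ and in $y$ differ by $o(1)$, so $\operatorname{tr}\operatorname{Hess}P\ge\frac12\Lambda^2P$ on $\{u\ge w\}$. Equivalently, $\operatorname{tr}\operatorname{Hess}\tilde u\le\Lambda(\|\nabla\tilde u\|^2-\frac12)$. Therefore
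$$u\ge w\quad\Longrightarrow\quad\|\nabla\tilde u\|\ge\tfrac12\ \text{ or }\ \lambda_{\min}(\operatorname{Hess}\tilde u)\le-1.\tag{4}$$
Fix a smooth convex function $S$ that vanishes on $(-\infty,2w]$ and has slope one on $[3w,\infty)$.

**Step 2: functions near the graph.** Call the $10w$-neighbourhood of an edge its *tube*. Two tubes meet only within distance $1/10$ of a common vertex. On the tube of $vv'$, use the coordinate
$$t=t_{vv'}(x)=\frac12+\frac{|xv|^2-|xv'|^2}{2|vv'|^2},$$
which runs from $0$ at $v$ to $1$ at $v'$. Choose four smooth profiles.

- $\chi$ is non-increasing and equals $1$ for $t\le\frac13$. It satisfies $\chi(t)+\chi(1-t)=1$, and $\chi'=-1$ on $[0.4,0.6]$.
- $\zeta$ is supported in $[0.4,0.6]$, with $\zeta'=1$ on $[0.45,0.55]$.
- $\beta$ is symmetric about $\frac12$, supported in $[\frac14,\frac34]$, and non-decreasing for $t\le\frac12$. It has $\beta'>0$ on $[\frac13,0.45]$ and is constant near $\frac12$.
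- $\varpi$ is a tent with a sharp top. It is supported in $[0.4,0.6]$, and $\varpi'(t)$ equals $-\mathrm{clip}((t-\frac12)/\sqrt\eta)$ times a symmetric cutoff that is $1$ on $[0.45,0.55]$. Here clip is smooth, odd and non-decreasing, is the identity on $[-\frac12,\frac12]$, and equals $1$ on $[2,\infty)$.

Note that $\eta\varpi$ is bounded in $C^3$ and is $\mathcal O(\sqrt\eta)$ in $C^2$.

Let $\chi_v=\chi(t_{vv'})$ on the tubes of edges at $v$, and $\chi_v=0$ on other tubes. These functions form a partition of unity on the union of the tubes.

For a neighbour $y$ of $v$, split $\xi=\mathrm{Exp}_v^{-1}x$ into its coordinate $\xi_1$ towards $y$ and its orthogonal part $\xi_\perp$. Define
$$q_{vy}(x)=-\xi_1+3w^{-2}\|\xi_\perp\|^2.$$
Let $v^+$ be the lowest neighbour of $v$, with ties broken by a fixed rule. Put $h_v=Aa(v)+\eta q_{vv^+}$. Call an edge *idle* if it is not of the form $vv^+$. With large constants $M\ll A\ll A'$, define
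$$H=\sum_v\chi_vh_v+M\eta\sum_{\text{edges}}\varpi(t)+\sum_{vv'\text{ idle}}\Big[A\big(a(v)-a(v')\big)\zeta(t)+A'\big(\eta+|a(v)-a(v')|\big)\beta(t)\Big].$$
Each edge is counted once, and its terms live on its own tube.

Let $\vartheta$ be a cutoff with bounded derivatives, equal to $1$ on $\{u\le6w\}$ and supported in the tubes. Set $\Phi_a=S(\tilde u)+\vartheta H$. If $V$ is maximal, also add $A(1-\vartheta)\sum_va(v)\tilde\phi_v$, where $\tilde\phi_v$ is a partition of unity with bounded derivatives, subordinate to the balls $B(v,2)$.

Collect $S(\tilde u)$ and the tents into $\Psi$. The four functions $\psi_j$ of the edge $vv'$ come from $\chi_vq_{vv'}$, $\chi_{v'}q_{v'v}$, $\zeta$ and $\beta$. This gives properties 1 and 2.

**Step 3: directional estimates.** Let $u(x)\le4w$. Let $vv'$ be a nearest edge, labelled so that $t=t_{vv'}(x)\le\frac34$. Write $\partial$ for the derivative at $x$ in the unit direction away from $v$. We claim:

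- (i) If $u(x)\ge w$, then $\partial\tilde u\ge c$.
- (ii) If $t\ge\frac14$, then $\partial t\ge c$ and $\partial q_{v'v}\ge c$.
- (iii) For every neighbour $y$ of $v$, $\|\nabla q_{vy}\|\ge c$. Moreover $\partial q_{vy}\ge c$ if $u(x)\ge w$, or if $t\ge\frac14$ and $y\ne v'$.

It suffices to prove these in Euclidean space with $v=0$, since the estimates are uniform and survive $o(1)$ perturbations.

For (i), every edge within $5w$ of $x$ contains $v$. Near $x$, the distance to such an edge equals the distance to its ray, which is homogeneous of degree one. Its radial derivative is thus at least $w/4$. On $B(x,b)$, the function $u$ is the minimum of these distances, and their gradients vary by $\mathcal O(b/w)$. For small $b$, (3) gives (i).

For (ii), use coordinates along $vv'$. Then $\langle\nabla t,x\rangle=t$ and $\langle\nabla q_{v'v},x\rangle=x_1+6w^{-2}\|x_\perp\|^2\ge\frac14$.

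For (iii), use coordinates along $vy$. The derivative of $q_{vy}$ in $x_1$ is $-1$. Under either further hypothesis, $x$ is at distance at least $w$ from the ray through $y$. When $y\ne v'$ and $\|x\|\ge\frac14$, this follows from the angle bound. Otherwise it follows from $u(x)\ge w$. Consequently
$$\langle\nabla q_{vy},x\rangle=-x_1+6w^{-2}\|x_\perp\|^2\ge w/2.$$
Indeed, if $x_1\ge0$, then $\|x_\perp\|\ge w$ and $x_1\le4$. If $x_1<0$, then one of $|x_1|$ and $\|x_\perp\|$ is at least $w/2$.

**Step 4: property 3.** If $u(x)>4w$, then near $x$ the function $S(\tilde u)$ is $\tilde u$ plus a constant. The other terms have gradient and Hessian $\mathcal O(\sqrt{c_0})$. So (4) proves the claim.

Now let $u(x)\le4w$. Neither endpoint of the nearest edge is an $\eta$-local minimum. If $u(x)\le w$, then $S(\tilde u)$ vanishes near $x$. Otherwise $\partial S(\tilde u)\ge0$ by (i). It therefore suffices to show $\partial H\ge c\eta$, which we do apart from two exceptions treated directly.

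*Case 1: $t\le\frac14$ for one labelling.* Here $\nabla H=\eta\nabla q_{vv^+}$. Apply the first part of (iii) if $u(x)\le w$, and the second part otherwise.

*Case 2: $\frac14<t<\frac34$ and the edge is not idle.* Label it so that $v=v'^+$. Then $a(v')\ge a(v)+\eta$ and $v^+\ne v'$. For large $A$ we have $h_{v'}-h_v\ge M\eta$. Since $|\varpi'|\le|\chi'|$, estimates (ii) and (iii) give
$$\partial H=\chi\,\partial h_v+(1-\chi)\,\partial h_{v'}+\big(|\chi'|(h_{v'}-h_v)+M\eta\varpi'\big)\partial t\ge c\eta.$$

*Case 3: $\frac14<t<\frac34$ and the edge is idle.* Label it so that $t\le\frac12$. The $\beta$ term contributes non-negatively to $\partial H$.

For $t\le\frac13$, use (iii). For $\frac13\le t\le0.45$, the $\beta$ term dominates all others once $A'$ is large. For $t\ge0.45$, the $\zeta$ term cancels the slope of $A\sum\chi_va(v)$. The tent then dominates the $q$ terms wherever $\varpi'\ge\frac12$, once $M$ is large.

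There remains the top of the tent, where $\varpi''=-\eta^{-1/2}$ and $\beta$ is constant. There
$$\nabla H=\mathcal O(\eta),\qquad\operatorname{Hess}H=-M\sqrt\eta\,dt^2+\mathcal O(\eta).$$
This settles the case $u(x)\le w$. Otherwise $\|\nabla\tilde u\|\ge c$ by (i), and $\langle\nabla\tilde u,\nabla t\rangle=o(1)$ by (3). If $\|\nabla\Phi_a\|\le\eta$, it follows that $S'(\tilde u)=\mathcal O(\eta)$. Let $W$ be the normalized projection of $\nabla t$ orthogonally to $\nabla\tilde u$. Then $\operatorname{Hess}S(\tilde u)[W,W]=\mathcal O(\eta)$, so $\operatorname{Hess}\Phi_a[W,W]\le-c\sqrt\eta$. ∎

## Appendix C. Proof for upper bounds

Each estimate below uses fresh samples and fails with probability $\mathcal O(\epsilon^{10})$. Fewer than $\epsilon^{-5}$ estimates are involved. We argue on the event that all are accurate, and abort any run that exceeds its query budget.

Call $(x,U,\gamma)$ a *trap* if $x\in U$ and
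$$F(y)+\gamma|xy|>F(x)$$
for every $y\notin U$ within distance $r$ of a point of $U$.

### C.1 Proof for main Theorems

**Theorem 1, upper bound.** Run $\mathsf{Descend}(x_0,\Delta/\gamma_0)$. By Lemma 10 it must stop with a solution, since otherwise $F$ would fall by $3\Delta$. The cost is $\widetilde{\mathcal O}(\epsilon^{-3})$. ∎

**Theorem 3(a).** Let $U_0=B(x_0,\Delta/\gamma_0)$. By Assumption 1, $(x_0,U_0,\gamma_0)$ is a trap. Apply Lemma 12 with $\nu=3$. ∎

**Theorem 3(b).** We first find a smaller trap. Put
$$R=\epsilon^{-2/3},\quad\alpha=\epsilon^{1/9},\quad\ell=6\alpha/\gamma_0,\quad E(y)=F(y)-F(x_0)+\gamma_0|x_0y|.$$
Take a maximal $R$-separated set $c_1,\dots,c_m$ in $U_0$, so that $m=\mathcal O(\epsilon^{-4/3})$. Call $i$ and $j$ adjacent if $|c_ic_j|\le6R$. Each index has $\mathcal O(1)$ neighbours.

Lemma 11 gives shells $X_i=X(c_i,\varrho_i)$ and estimates $g_i$ of $\inf_{X_i}E$ to within $\alpha$. Each costs $\widetilde{\mathcal O}(\epsilon^{-2}\alpha^{-2})$. Regard the estimates as drawn in advance and paid for when inspected. We may assume that no call to $\mathsf{Descend}$ below stops with a solution.

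Inspect $\lceil10\sqrt m\rceil$ random indices, and let $\tau$ be their least estimate. Call $i$ *low* if $g_i<\tau$. With probability at least $1-e^{-10}$, at most $\sqrt m$ indices are low.

Jump from $x_0$ to the inspected shells and descend for length $\ell$. By (2) and Lemma 10, the resulting point satisfies $E(x_1)\le\min\{0,\tau-2\alpha\}$. Let $Z=\{E\le E(x_1)\}$. Then $Z\subset U_0$, and every shell that meets $Z$ is low.

Visit an index whose centre is within $R$ of $x_1$. Whenever a visited index is low, visit its neighbours too. This inspects $\mathcal O(\sqrt m)$ indices. Let $U$ be the union of their balls $B(c_i,\varrho_i)$.

A point of $Z$ on a visited shell belongs to $U$, because that shell is low and the point is within $R$ of an adjacent centre. Hence neither a descent step nor a jump to the visited shells can leave $U\cap Z$.

Jump from $x_1$ to the visited shells and descend for length $\ell$ again. The result $x_2$ lies in a visited ball, and $E(x_2)$ is strictly below $E$ on that ball's shell. By the triangle inequality, $x_2$ and this ball form a trap with slope $\gamma_0$ and diameter at most $8R$. Finish with Lemma 12. The total cost is
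$$\widetilde{\mathcal O}\big(\sqrt m\,\epsilon^{-2}\alpha^{-2}+\alpha\epsilon^{-3}+R\epsilon^{-2}\big)=\widetilde{\mathcal O}(\epsilon^{-26/9}).\qquad∎$$

### C.2 Proof for key Lemmas

**Lemma 9 (Estimating increments).** *Let $\alpha\le1$. The increment of a cube of side $t\le1$ can be estimated to within $\alpha$, uniformly on the cube, with $\widetilde{\mathcal O}(1+t^6/\alpha^2)$ queries. If $|yy'|\le t$ and $t\ge1$, then $F(y)-F(y')$ can be estimated to within $\alpha$ with $\widetilde{\mathcal O}(t^2/\alpha^2)$ queries.*

*Proof.* The increment has the form $\mathcal D\hat F_c=\sum_k\hat F_c(\xi_k)\pi_k$. There are $\mathcal O(1)$ nodes $\xi_k$, within $\mathcal O(t)$ of each other. The quadratics $\pi_k$ are bounded on the cube and sum to zero. For $\tau$ uniform on $[0,1]$, put
$$Y=\sum_k\big\langle\nabla\hat f_c(\xi_0+\tau(\xi_k-\xi_0);\omega),\,\xi_k-\xi_0\big\rangle\pi_k.$$
This costs $\mathcal O(1)$ queries and has mean $\mathcal D\hat F_c$.

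If $t=1$, Assumptions 2 and 3 give $Y-\mathbb EY=\mathcal O(1)$. If $t<1$, then $\mathcal D$ annihilates quadratics. Since $Y=\frac d{d\tau}\mathcal D[\hat f_c(\xi_0+\tau(\cdot-\xi_0))]$, we may subtract from $\hat f_c$ its quadratic Taylor polynomial at $\xi_0$ without changing $Y$. The remainder has gradient $\mathcal O(t^2)$, so $Y=\mathcal O(t^3)$. Average independent copies and apply Hoeffding's inequality.

For the second claim, split a minimizing geodesic into $n\ge t$ equal pieces. On each piece, query the directional derivative at a uniform point and multiply by the length of the piece. Each term is within $\mathcal O(t/n)$ of its mean. The sum is unbiased, with error $\widetilde{\mathcal O}(t/\sqrt n)$. ∎

**Lemma 10 (Descent).** *$\mathsf{Descend}(x,\ell)$ uses $\widetilde{\mathcal O}((1+\ell)\epsilon^{-2})$ queries. If it stops the computation, its output is $\epsilon$-second-order critical. Every other step has length $r$, lowers $F$ by at least $3\gamma_0r$, and lowers every potential by at least $\gamma_0r$.*

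*Proof.* A quadratic bounded by $\alpha$ on a cube of side $t$ has gradient $\mathcal O(\alpha/t)$ and Hessian $\mathcal O(\alpha/t^2)$ there. Interpolation on that cube has gradient error $\mathcal O(t^2)$ and Hessian error $\mathcal O(t)$. Summing over the chain, the errors in the chart are $o(\epsilon)$ and $o(\sqrt\epsilon)$. By bounded geometry, the same holds for $g$ and $H$.

The path meets $\mathcal O(1+\ell/t)$ cubes of side $t$, and each costs $\widetilde{\mathcal O}(t^4/\epsilon^2)$. Summing over $t\le1$ gives the query bound.

If $\|\xi\|=r$, comparison with the zero step gives
$$\hat F_x(\xi)-F(x)\le-\tfrac12\lambda r^2+\tfrac16Lr^3+o(\epsilon^{3/2})\le-\tfrac14\lambda r^2=-3\gamma_0r.$$
The distance term of a potential rises by at most $2\gamma_0r$.

If $\|\xi\|<r$, then $g+H\xi=-\lambda\xi$ and $H\succeq-\lambda I$. Thus $\|\nabla\hat F_x(\xi)\|\le\epsilon/4$ and $\nabla^2\hat F_x(\xi)\succeq-2\lambda I$. Let $T$ be the differential of $\mathrm{Exp}_x$ at $\xi$. Then
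$$\nabla\hat F_x(\xi)=T^*\operatorname{grad}F,\qquad\nabla^2\hat F_x(\xi)=T^*(\operatorname{Hess}F)T+\mathcal O(\|\operatorname{grad}F\|).$$
Since $\sigma_{\min}(T)\ge\frac12$, the output is $\epsilon$-second-order critical. ∎

In the next two lemmas, $d\le7$, $\mathcal M$ has growth of degree at most $\nu\in\{3,4\}$, and $R=\mathcal O(1/\epsilon)$.

**Lemma 11 (Values on a shell).** *Given $c$, $R$ and $\alpha\in[\epsilon^{4/3},1]$, one can choose $\varrho\in[2R,4R]$ without queries so that the following holds. For any $x$, the differences $F(y)-F(x)$ can be estimated to within $\alpha$, simultaneously for all $y\in X(c,\varrho)$, with*
$$\widetilde{\mathcal O}\big(((1+R)^{\nu-1}+|xc|^2)/\alpha^2\big)\text{ queries}.$$

*Proof.* For $y$ in the shell, let $y_0\in N_0$ be its chart centre. Let $y_{j+1}\in N_{j+1}$ be nearest to $y_j$, and continue until $2^j\ge1+R$. Link the last point to $c$, and link $c$ to $x$.

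Up to $\alpha/2$, the difference $F(y)-F(x)$ is the sum of the differences along these links and of the increments of $y$ down to side $\Theta(\alpha^{1/3})$. This side exceeds $r$. Estimate every link and increment that occurs, dividing the remaining error $\alpha/2$ among the $\mathcal O(\log(1/\epsilon))$ scales.

Let $n_t$ be the covering number of the shell at scale $t$. There are $\mathcal O(n_t)$ links or cubes at that scale. For uniform $\varrho$, a given ball of radius $t\ge r$ meets the shell with probability $\mathcal O(t/R)$. Hence
$$\mathbb En_t=\mathcal O\big(1+(R/t)^{\nu-1}\big)\quad(t\ge1),\qquad\mathbb En_t=\mathcal O\big((1+R)^{\nu-1}t^{1-d}\big)\quad(t\le1).$$
By Lemma 9, the respective unit costs are $\widetilde{\mathcal O}(t^2/\alpha^2)$ and $\widetilde{\mathcal O}(t^6/\alpha^2)$. Since $\nu\ge3$ and $d\le7$, each scale has expected cost $\widetilde{\mathcal O}((1+R)^{\nu-1}/\alpha^2)$. Choose $\varrho$ whose total cost is at most the mean. The link from $c$ to $x$ gives the remaining term. ∎

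**Lemma 12 (Shrinking a trap).** *If $(x,U,\gamma_0)$ is a trap of diameter at most $R$, then $\mathsf{Trap}(x,U,R)$ finds an $\epsilon$-second-order critical point with $\widetilde{\mathcal O}((1+R)^{\nu-3}\epsilon^{-2})$ queries.*

*Proof.* We show that each round preserves the trap property. Let $E(y)=F(y)+\gamma|xy|$, where $x$ is the point at the start of the round. The jump and the descent steps never raise $E$. By the trap property they stay in $U$.

Let $x''$ be the new point. The triangle inequality gives, for all $y$,
$$F(y)+\gamma|x''y|-F(x'')\ge E(y)-E(x'').\tag{5}$$
Take $y$ outside the new region and within $r$ of a point in it. If $y\notin U$, the right side of (5) is positive by the old trap property.

If $y\in U$, then $y\in X$ and $|x''y|\ge R/16$. By (2) and Lemma 10, the right side of (5) is at least
$$\gamma_0-3\alpha=-\frac{\gamma_0R}{32J}>-\frac{\gamma_0}J|x''y|.$$
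So the new region is a trap with slope $\gamma+\gamma_0/J\le2\gamma_0$.

In the last round the diameter is below $r$. A full descent step is then impossible, so the algorithm stops with a solution. In each round $\alpha=\widetilde\Theta(\epsilon(1+R))$, and Lemmas 10 and 11 give the cost. ∎

## Appendix D. Proof for lower bounds

Fix $s$ as in Appendix B, and put $\eta=C_1\epsilon$ for a large constant $C_1$. Lemma 13 turns an optimization algorithm into a coin-tossing algorithm. Lemmas 14 and 15 bound the number of tosses for two families of heights.

### D.1 Proof for main Theorems

**Theorem 1, lower bound.** Let $G$ be a geodesic path of ten unit edges starting at $x_0$. Let $a(v)=\pm\eta|x_0v|$. The unique $\eta$-local minimum is at one end or the other, so a solution reveals the sign. Apply Lemma 13 with the functions $\phi_v,\psi_j$. All coin means are $\mathcal O(\eta)$. By Lemma 6(2), finding the sign takes $\Omega(\eta^{-2})$ tosses. ∎

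**Theorem 2.** Take the graph of Lemma 7 on a net containing $x_0$. Unit balls have bounded volume, so its breadth-first tree of depth $h$ has $e^{\Omega(h)}$ vertices. Lemma 14 gives the first statement.

For the second statement, use the trivalent tree in the hyperbolic plane, rooted at $x_0$, with angles $2\pi/3$ and edges of a large length $\ell$. Here $\ell$ is measured in the units of $\mathcal M$. Paths in this tree are quasi-geodesics with constants independent of $\ell$. Stability of quasi-geodesics and thinness of triangles (Bridson and Haefliger, 1999, III.H.1) give a constant $C_2$, independent of $\ell$, with two properties:

- the convex hull of any finite subtree lies within $C_2$ of that subtree;
- non-adjacent edges are at distance at least $\ell/C_2$.

Fix $\ell>C_2(2C_2+3)$. Subdivide the long edges into pieces of length between $1$ and $2$ in $\mathcal M_s$. This gives a $\frac12$-separated tree with exponential growth. Truncate it as in Lemma 14.

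No edge is idle for the heights in that lemma. So the proof of Lemma 8 gives the gradient bound throughout $\{u\le4w\}$, away from the minimum. It remains to prove $\|\nabla\tilde u(x)\|\ge c$ when $u(x)>4w$. For small $c_0$, this excludes first-order critical points there too.

We find a closed convex set $K$ whose distance function $d_K$ satisfies $d_K\ge3w$ and $\langle\nabla d_K,\nabla u\rangle\ge c$ almost everywhere on $B(x,b)$, with $c$ independent of $b$ and $s$.

- Suppose $x$ is at least one unit of $\mathcal M$ from the convex hull of the tree. Let $K$ be the hull. Convexity of $d_K$ along the geodesic to a nearest tree point gives $\langle\nabla d_K,\nabla u\rangle\ge d_K/u\ge1/(2C_2+2)$.
- Otherwise, the long edges within $u(x)+2b$ of $x$ are pairwise adjacent. If there is only one, let $K$ be that edge. Then $d_K=u$ on $B(x,b)$.
- If there are several, they share a vertex $v$. The obtuse angles give $|xv|\le3(u(x)+2b)$. Let $K=\{v\}$. Convexity of the distance to each edge gives $\langle\nabla d_K,\nabla u\rangle\ge u/d_K\ge\frac14$.

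By convexity and Hessian comparison, $\nabla d_K$ varies by $\mathcal O(b/w)$ on $B(x,b)$. For small $b$ and $s$, (3) with $W=\nabla d_K(x)$ completes the proof. ∎

**Theorem 4(a).** Use Lemma 15 with $\delta=\eta\rho$. Choose the least $\rho$ with $\mathcal V(\rho)\ge\epsilon^{-6}$, and then the least $R$ with $\mathcal V(R)\ge\epsilon^{-5}\mathcal V(12\rho)$.

Since $\mathcal V(t+t')=\mathcal O(\mathcal V(t)\mathcal V(t'))$, we have $\mathcal V(12\rho)\le\epsilon^{-\mathcal O(1)}$. Superpolynomial growth then gives $\rho,R=\epsilon^{-o(1)}$. Both conditions in (6) hold, and $n\delta^{-2}=\epsilon^{-3+o(1)}$. Theorem 1 gives the matching upper bound. ∎

**Theorem 4(b).** Use Lemma 15 with $\delta=\eta$, $R=\lceil\epsilon^{\alpha-1}\rceil$ and $\rho=\lceil\epsilon^{-\beta}\rceil$, where $\alpha>0$. Then $n=\Theta(\epsilon^{-\alpha})$, and (6) holds provided
$$2+2\alpha<\beta(\nu-1),\qquad2+2\alpha+\beta(\nu-2)<\nu(1-\alpha).$$
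The second inequality also ensures $\rho\le R$. A suitable $\beta$ exists exactly when $\alpha(\nu^2+3\nu-6)<(\nu-2)(\nu-3)$. So $Q_{\mathcal M}(\epsilon)=\widetilde\Omega(\epsilon^{-2-\alpha})$ for every $\alpha\in(0,a_\nu)$. ∎

### D.2 Proof for key Lemmas

**Lemma 13 (Queries are coin tosses).** *Consider a family of admissible heights with $\Phi_a(x_0)-\inf\Phi_a=\mathcal O(1)$ and*
$$\Phi_a=\Phi^0+\sum_j\mu_j(a)g_j,\qquad|\mu_j(a)|\le\tfrac12,$$
*where $\Phi^0$ and the $g_j$ do not depend on $a$. Suppose that $\Phi^0$ and all signed sums $\sum_j\pm g_j$ have bounded derivatives of orders one to three. Suppose also that each point lies in the supports of at most $J$ of the $g_j$.*

*Then $JQ_{\mathcal M}(\epsilon)$ adaptively chosen, independent tosses of coins with means $\mu_j(a)$ suffice to find, with probability $2/3$, a point within distance $4$ of an $\eta$-local minimum.*

*Proof.* Let $f(\cdot;\omega)=c(\Phi^0+\sum_j\omega_jg_j)$, where the $\omega_j$ are independent coins with means $\mu_j(a)$. By bounded geometry, Assumptions 1–3 hold for a small constant $c$ that does not depend on $\eta$. We have $F=c\Phi_a$. For large $C_1$, Lemma 8 places every $\epsilon$-second-order critical point within distance $4$ of an $\eta$-local minimum.

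A query $(x,i)$ is determined by at most $J$ signs of sample $i$. Toss those that have not been seen before, and remember all outcomes. This simulates the oracle exactly, including reuse of samples. ∎

These signs also determine the value and all derivatives of the sample at $x$. The lower bounds therefore hold for those stronger oracles too.

**Lemma 14 (Searching a tree).** *Suppose that for every large $h$ there is a $\theta$-separated tree rooted at $x_0$, of depth at most $h$, with $e^{\Omega(h)}$ vertices. Then $Q_{\mathcal M}(\epsilon)=\Omega(\epsilon^{-3})$.*

*Proof.* Take $h=\lfloor c/\eta\rfloor$ with $c$ small, and let $z$ be a uniform vertex. Write $|v|$ for depth and $v\wedge z$ for the last common ancestor. Put
$$a(v)=\eta\big(|vz|_G-|z|\big)=\eta\big(|v|-2|v\wedge z|\big).$$
Then $|a|\le c$, so $a$ is admissible. Its only $\eta$-local minimum is $z$. Apply Lemma 13 with the functions $\phi_v,\psi_j$. Vertex coins have mean $a(v)$, and edge coins have mean at most $2\eta$ in absolute value. After $T=\mathcal O(Q_{\mathcal M}(\epsilon))$ tosses, we obtain a list of $\mathcal O(1)$ vertices that contains $z$ with probability $2/3$.

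We add hints to the record of tosses. Maintain an ancestor $y$ of $z$, initially the root. When the coin of vertex $v$ is tossed, let $k=\max\{0,|v\wedge z|-|y|\}$, so that $|v\wedge z|=|v\wedge y|+k$. For an edge coin let $k=0$.

Fix a large constant $K$. After each toss, with probability
$$\pi=\eta^2k^2\mathbf 1\{k\ge K\},$$
announce $k$ and move $y$ to $v\wedge z$. The record determines $y$. The depth of $y$ increases by at most $h$ in total, so $\mathbb E\sum\pi k\le h$.

Compare the record with a reference process that does not depend on $z$. It uses mean $\eta(|v|-2|v\wedge y|)$ for a vertex coin and mean zero for an edge coin. It announces each $j\in\{1,\dots,h\}$ with probability $\eta^2/(2j^2)$, and is otherwise silent. After an impossible announcement it may be defined arbitrarily.

One toss contributes at most $6\eta^2(k^2+1)$ to the divergence. The hint contributes at most $\pi\log(2k^4)+2\eta^2$. Their sum is at most $CK^2\eta^2+C\frac{\log K}K\pi k$ for an absolute constant $C$. Lemma 6(3) gives
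$$\Omega(h)\le CK^2\eta^2T+C\frac{\log K}Kh.$$
For large $K$, the last term is absorbed on the left. Hence $T=\Omega(h/\eta^2)=\Omega(\epsilon^{-3})$. ∎

For a cover, lift a maximal $1$-separated set from the closed quotient so that it contains $x_0$. Lemma 7 gives a graph $G$ on which $\Gamma$ acts freely with finitely many orbits. From now on, distances are graph distances, and the length of $p\in\Gamma$ is the distance from $x_0$ to $px_0$. This length is comparable to word length, so the facts about $\mathcal V$ in Section 3 apply.

**Lemma 15 (A chain of rooms).** *Fix $\kappa>0$ and a small $c>0$. Let $\rho\le R\le\epsilon^{\kappa-1}$ be integers with $\rho\to\infty$, and let $n=\lfloor c/(\eta R)\rfloor$. Put $\delta=\eta\rho$. If $\Gamma$ is virtually nilpotent, one may instead put $\delta=\eta$. If*
$$\frac{n^2\rho}{\delta^2\,\mathcal V(\rho)}\le\epsilon^\kappa\qquad\text{and}\qquad\frac{n^2\,\mathcal V(12\rho)}{(\eta\rho)^2\,\mathcal V(R)}\le\epsilon^\kappa,\tag{6}$$
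*then $Q_{\mathcal M}(\epsilon)=\widetilde\Omega(n\delta^{-2})$.*

*Proof.* **Step 1: the heights.** For $0\le i<n$, draw independent uniform elements $p_i,p_i'\in\Gamma$ of lengths at most $\rho$ and $R$, respectively. Put
$$P_i=p_0p_0'\cdots p_{i-1}p_{i-1}',\qquad o_i=P_ix_0,\qquad z_i=P_ip_ix_0,\qquad L_i=-20i\eta R.$$
For each $p\in\Gamma$, fix a shortest path from $x_0$ to $px_0$. Path $i$ is the translate by $P_ip_i$ of the path for $p_i'$. It runs from $z_i$ to $o_{i+1}$. Define the following pieces, each equal to $+\infty$ outside its domain.

- Room $0$ is $b_0(v)=\eta|vx_0|$.
- For $1\le i\le n$, room $i$ is $L_i+\eta|vo_i|+\rho^{-1}(|vo_i|-8\rho)_+$.
- For $i<n$, pit $i$ is $L_i-3\eta\rho+2\eta|vz_i|$ on $B(o_i,6\rho)$.
- For $i<n$, path $i$ has value $L_i-3\eta\rho-\eta t$ at its vertex at distance $t$ from $z_i$.

Order them as room $0$, pit $0$, path $0$, room $1$, and so on. Let $a$ be the minimum of all pieces. Let $b$ be the minimum of the rooms and pits.

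The only $\eta$-local minimum of $a$ is $o_n$. To see this, take $v\ne o_n$ and consider the last piece that attains $a(v)$.

- If it is room $i$, then $v\ne o_i$, because for $i<n$ pit $i$ is lower there. Step towards $o_i$.
- If it is pit $i$, then $|vo_i|\le5\rho$, because room $i$ is lower beyond that radius. Also $v\ne z_i$, because path $i$ ties there. Step towards $z_i$.
- If it is path $i$, then $v\ne o_{i+1}$, because the next room is lower there. Step along the path.

Each step lowers $a$ by at least $\eta$.

The definitions give $0\le b_0-a\le22\eta nR\le22c$. Since $\sum_v\phi_v$ is constant, $a$ is admissible for small $c$, and $\Phi_a$ has bounded gap. Room $i$ is below $b_0$ only within $9\rho$ of $o_i$. The function $b$ is $\mathcal O(1/\rho)$-Lipschitz.

We also use *truncations*, which keep only an initial segment of the pieces. Before pit $i$ is added, both $a$ and $b$ equal $L_i+\eta|vo_i|$ on $B(o_i,8\rho)$. Adding the pit changes both by
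$$\min\{0,\ 2\eta|vz_i|-3\eta\rho-\eta|vo_i|\}.\tag{7}$$
This function is $3\eta$-Lipschitz, bounded by $4\eta\rho$, and supported in $B(o_i,5\rho)$.

**Step 2: the coins.** Let $\Phi^0=\Psi+\sum_vb_0(v)\phi_v$, and keep the edge coins of Lemma 8. When $\delta=\eta\rho$, give $\phi_v$ a coin of mean $a(v)-b_0(v)$.

When $\delta=\eta$, give $\phi_v$ a coin of mean $a(v)-b(v)$, and spread $\bar b=b-b_0$ over $J=\lceil\log_2\rho\rceil$ scales as follows. The graph is doubling in this case. So for $0\le j\le J$ there is a partition of unity $\varphi_{j,y}$ on $V$, indexed by a $2^j$-net, with supports of radius $2^{j+1}$, bounded overlap and Lipschitz constants $\mathcal O(2^{-j})$. Take $\varphi_{0,y}$ to be the indicator of $y$. Telescoping gives
$$\bar b=\sum_y\frac{J\bar b(y)}{2^J}\cdot\frac{2^J\varphi_{J,y}}J+\sum_{j<J}\sum_{y,y'}\frac{J(\bar b(y)-\bar b(y'))}{2^j}\cdot\frac{2^j\varphi_{j,y}\varphi_{j+1,y'}}J,$$
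where only pairs with overlapping supports are kept.

In each term, the first factor is a coin mean, of size $\mathcal O(J/\rho)$. The second factor is a function on $V$, which we extend to $\mathcal M$ through the $\phi_v$. Every signed sum of the second factors is $\mathcal O(1)$-Lipschitz on $V$, so its extension has bounded derivatives. Thus Lemma 13 applies in both cases, with $\widetilde{\mathcal O}(1)$ tosses per query.

Each coin mean depends on $a$ and $b$ at $\mathcal O(1)$ vertices, which we call its *sites*. The same formulas define coins for truncations. We need two facts.

**(A)** *Adding pit $i$ to the truncation after room $i$ changes every mean by $\widetilde{\mathcal O}(\delta)$.* For vertex and multiscale coins, this follows from (7). An affected edge coin has mean $\mathcal O(\eta)$ both before and after.

Call the instance *tangled* if some path $k$ passes within $10\rho$ of some $o_j$ with $j\ge k+2$. Cover each path by $\mathcal O(R/\rho)$ balls of radius $\rho$, and use the randomness of $p_{j-1}'$. The probability of being tangled is
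$$\mathcal O\Big(n^2\frac R\rho\frac{\mathcal V(12\rho)}{\mathcal V(R)}\Big)=o(1),$$
by (6) and $\eta^2\rho R\le1$.

**(B)** *Compare an untangled instance with its truncation after pit $i$. Consider a coin with no site on an omitted path. Its two means agree unless a site is within $9\rho$ of some $o_j$ with $j>i$. In that event they differ by $\widetilde{\mathcal O}(\delta/(\eta\rho))$.*

The first assertion holds because omitted rooms and pits have no effect elsewhere. The second is trivial when $\delta=\eta\rho$. When $\delta=\eta$, multiscale means are always $\widetilde{\mathcal O}(1/\rho)$. A vertex or edge coin near $o_j$ has no site on any path, since the instance is untangled. So $a=b$ at its sites, and its mean is $\mathcal O(1/\rho)$ in both instances.

**Step 3: a delayed experiment.** Let $k=\log(1/\epsilon)$. Choose an integer $q=\widetilde\Theta(\delta^{-2})$ with $q\le\delta^{-2}$, such that the changes in (A) are at most $1/(k\sqrt q)$. Consider an algorithm with $nq$ tosses, split into blocks $0,\dots,n-1$ of length $q$.

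In the experiment $\mathsf H$, block $i$ is answered from the truncation after pit $i$. The record through block $i$ is then independent of $p_i',p_{i+1},p_{i+1}',\dots$. In particular, the whole record is independent of $p_{n-1}'$. The algorithm therefore locates $o_n$ with $\mathsf H$-probability $\mathcal O(1/\mathcal V(R))=o(1)$.

Call a toss in block $i$ *bad* if it has a site on a path $j\ge i$. Fix a vertex $v$ and all group elements except $p_j$. Then
$$\Pr(v\in\text{path }j)\le(2\rho+1)/\mathcal V(\rho).\tag{8}$$
Indeed, the position of $v$ on the path must be within $\rho$ of $|vo_j|$. For each position, at most one value of $p_j$ works, because the action is free. By (6), the $\mathsf H$-probability of a bad toss with $j>i$ is $\mathcal O(n^2q\rho/\mathcal V(\rho))=o(1)$.

For $j=i$, let $\mathcal E_i$ be the event that block $i$ has a site on path $i$. Let $\mathsf H_i$ be the experiment that also omits pit $i$ during block $i$, and stops after that block. Its record is independent of $p_i$. So (8) and (6) give $\mathsf H_i(\mathcal E_i)=\mathcal O(\epsilon^\kappa/n^2)$.

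By (A) and Lemma 6(2), each toss of block $i$ multiplies the likelihood ratio $d\mathsf H/d\mathsf H_i$ by $1+\xi$, where $\xi$ is conditionally centred and $|\xi|\le2/(k\sqrt q)$. By Lemma 6(1), the $k$-th moment of the ratio is at most $e^2$. Hölder's inequality gives
$$\mathsf H(\mathcal E_i)\le e^{2/k}\,\mathsf H_i(\mathcal E_i)^{1-1/k}=\mathcal O(\epsilon^\kappa/n^2).$$
Summing over $i$, the $\mathsf H$-probability of any bad toss is $o(1)$.

**Step 4: the real experiment.** Let $\mathsf P'$ use the true coins, except that it uses the coins of $\mathsf H$ on bad tosses and on tangled instances. Under $\mathsf H$, a toss in block $i$ has a site within $9\rho$ of some $o_j$, $j>i$, with probability $\mathcal O(n\mathcal V(12\rho)/\mathcal V(R))$. By (B), Lemma 6(2) and (6),
$$\mathrm{KL}(\mathsf H\|\mathsf P')=\widetilde{\mathcal O}\Big(nq\cdot\frac{n\mathcal V(12\rho)}{\mathcal V(R)}\cdot\frac{\delta^2}{(\eta\rho)^2}\Big)=o(1).$$
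So under $\mathsf P'$, the probability of success, a bad toss or a tangled instance is $o(1)$. The real experiment agrees with $\mathsf P'$ on untangled instances until the first bad toss. It therefore also succeeds with probability $o(1)$.

More than $nq$ tosses are needed, and Lemma 13 gives $Q_{\mathcal M}(\epsilon)=\widetilde\Omega(n\delta^{-2})$. ∎
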